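# Look-ahead Pruning for Learning Bayesian Networks using BIC: A Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact learning of Bayesian networks starts by listing the candidate parent sets of each node. Under the Bayesian Information Criterion (BIC), with $n$ binary variables and $N$ rows, entropy-based pruning may leave $n^{(1-o(1))\log_2N}$ sets to be scored, and it has been conjectured that no further general bounds exist. We give a new safe rule: a parent set that no short extension improves is not improved by any extension, where the entropy of the data determines what counts as short. On data as sparse as independent Bernoulli($p$) variables, it builds the exact list in time $n^{(\tau(p)+o(1))\log_2N}$ per entry, up to polynomial factors. Here $\tau(p)\to1/2$ as $p\to0$, and $\tau(p)<1$ whenever $p<\sin^2(\pi/8)$, that is, below about $0.601$ bits per variable. We prove that this threshold is sharp for the length of the look-ahead, and that our exponent is exact for $p\le1/500$. Both limits apply to every algorithm, unless exhaustive search for Max-SAT with clauses of unbounded width can be beaten exponentially.

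## 1 Introduction

A Bayesian network [1] describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Choosing the DAG that maximizes a score is NP-hard [2]. Exact methods split the work in two. They list, for each variable, the parent sets that score better than all their subsets, and then pick one entry per list so that no cycle arises. This paper is about the first stage under the BIC score [3].

BIC never rewards more than $\log_2N$ parents [4, 5], so a list can be built by scoring about $n^{\log_2N}$ sets. A polynomial algorithm is not expected [6]. De Campos, Scanagatta, Corani and Zaffalon [7] used the entropies of the child and of the parents to stop the search earlier, and conjectured that, special situations aside, BIC admits no further bounds. Related rules appear in [8, 9]. For independent variables of constant entropy, the rules of [7] affect only lower-order terms of the exponent, however short the final list is.

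Greedy procedures such as K2 [10], and the bottom-up heuristic of [11], stop when adding one parent does not help. They are unsafe, because variables can be informative together and useless apart. We determine how far such a procedure must look ahead to become exact.

Informally, data are *$p$-sparse* if the number of ones in a small set of potential parents has tails no heavier than binomial with parameter $p$. Nothing is assumed about the child. Put

$$p_0=\sin^2\frac{\pi}{8}\approx0.146,\qquad \tau(p)=\frac{1}{2-\log_2\!\big(1+4(1-2p)\sqrt{p(1-p)}\,\big)}\quad(0<p\le p_0).$$

Our results are as follows.

- We give a look-ahead rule that is safe on every binary data set, with a depth controlled by Rényi entropies. It yields an algorithm whose cost is proportional to the length of the list.
- On $p$-sparse data with $p<p_0$, depth $(\tau(p)+o(1))\log_2N$ suffices, and $\tau(p)<1$. For small $p$, the cost per entry approaches the square root of exhaustive search.
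- For $p\ge p_0$, depth $(1-o(1))\log_2N$ is necessary. For $p\le1/500$, depth $(\tau(p)-o(1))\log_2N$ is necessary. These bounds are unconditional. A reduction from Max-SAT extends them conditionally to the running time of any algorithm.

Read as a statement about the exponent, the conjecture of [7] therefore fails below $p_0$ and, subject to the hardness of Max-SAT, holds from $p_0$ on.

Section 2 fixes notation and Section 3 recalls known rules. Section 4 develops the new rule, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Structure learning of Bayesian networks

The data have $N\ge8$ complete rows on $n$ binary variables. We fix a child $X$, and parent sets never contain it. Write $\lambda=\frac12\ln N$ and $\ell=\lfloor\log_2N\rfloor$. The score of a DAG is a sum of terms

$$\mathrm{BIC}(\Pi)=\mathrm{LL}(\Pi)-\lambda2^{|\Pi|},\qquad \mathrm{LL}(\Pi)=-N\cdot\mathrm H(X|\Pi),$$

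one for each child, where $\mathrm H$ is empirical entropy in nats. The log-likelihood $\mathrm{LL}$ does not decrease when parents are added.

A set $\Pi$ is a *candidate* if it scores strictly better than all its proper subsets. The task is to compute the list $L$ of candidates. Among the best-scoring subsets of any set, a smallest one is a candidate.

The *table* of a set $B$ gives the count $N_y$ of each pattern $y\in\{0,1\}^B$. We write $|y|$ for the number of ones in $y$. For $0<\alpha<1$, the empirical Rényi entropy in bits is

$$\mathrm H_\alpha(B)=\frac1{1-\alpha}\log_2\sum_y(N_y/N)^\alpha .$$

Set $s=2^{(\log_2N)^{3/4}}=N^{o(1)}$. The data are **$p$-sparse** if every set $B$ of at most $\ell$ potential parents, any two of which differ in more than $s$ rows, satisfies

$$\#\{\text{rows with at least }j\text{ ones in }B\}\le s\big(1+N\Pr[\mathrm{Bin}(|B|,p)\ge j]\big)\quad\text{for all }j.\tag{1}$$

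Repeated columns and a few exceptional rows are thus allowed. The class grows with $p$.

We write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli distributions. We use Chernoff's bound in the following form: a sum $S$ of independent $[0,1]$-valued variables satisfies

$$\Pr[S>2\,\mathbb ES+x]\le\exp(-x).\tag{2}$$

## 3 Pruning rules

Replacing a parent set by a subset creates no cycle. This gives the basic rule.

**Lemma 1** ([12]). *Some optimal DAG uses only candidates.*

The entropy-based rule takes the following form for binary variables.

**Lemma 2** (Theorem 1 in [7]). *Let $Y\notin\Pi$ and $N\min\{\mathrm H(X|\Pi),\mathrm H(Y|\Pi)\}\le\lambda2^{|\Pi|}$. Then $\mathrm{BIC}(\Gamma\cup\{Y\})\le\mathrm{BIC}(\Gamma)$ for every $\Gamma\supseteq\Pi$.*

*Proof.* If $Y\notin\Gamma$, the likelihood gains $N\,\mathrm I(X;Y|\Gamma)\le\lambda2^{|\Pi|}$, while the penalty grows by $\lambda2^{|\Gamma|}$. ∎

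**Lemma 3** (see [4, 5]). *If $\Pi'\subset\Pi$ and $\mathrm{BIC}(\Pi)>\mathrm{BIC}(\Pi')$, then $|\Pi\setminus\Pi'|\le\ell$. In particular, candidates have at most $\ell$ variables.*

*Proof.* With $k=|\Pi\setminus\Pi'|$ we have $\lambda(2^k-1)<N\ln2$, so $2^k<1+2N/\log_2N\le N$. ∎

As long as the conditional entropies stay above a constant, Lemma 2 is inactive for $|\Pi|<\log_2N-\log_2\ln N-O(1)$. It allows for the next parent supplying all the missing information at once. We show next that, on data of low entropy, information cannot appear so abruptly.

## 4 Novel pruning rules

Call a nonempty set $J$ a **jump** if there is a set $A$, disjoint from $J$, such that

$$\mathrm{BIC}(A\cup J)>\mathrm{BIC}(A)\ge\mathrm{BIC}(A\cup J')\quad\text{for all }J'\subsetneq J.$$

Jumps are the extensions that a greedy search must be prepared to try. Three lemmas lead to a test that rules them out.

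**Lemma 4.** *Deleting one row decreases $-\mathrm{LL}(\Pi)$ by an amount between $0$ and $1+\ln N\le3\lambda$.*

*Proof.* Let $\varphi(x)=x\ln x$. A parent pattern with counts $n_0,n_1$ for the two values of $X$ contributes $\varphi(n_0+n_1)-\varphi(n_0)-\varphi(n_1)$. The increments $\varphi(k)-\varphi(k-1)$ are nonnegative, increasing, and at most $1+\ln k$. ∎

Let $P\ge0$ and $f$ be real functions on $\{0,1\}^m$, with $f=0$ wherever $P=0$. For a set $T$ of coordinates, let $P_T$ and $f_T$ be their marginals, and put

$$\chi_T(f,P)=\sum_{y\in\{0,1\}^T}\frac{f_T(y)^2}{P_T(y)},$$

with $0/0=0$. The symbol $\mathbb E_w$ averages over a random $T$ that contains each coordinate independently with probability $w$. We call two kinds of pairs $(w,Z)$ *admissible*.

- **(R)** For $r>1$: $w=2^{1-r}$ and $Z(P)=\big(\sum_yP(y)^{1/r}\big)^r$.
- **(S)** For $0<w<1$ and $0<p<1/2$: $Z(P)=\sum_yP(y)\beta_0^{m-|y|}\beta_1^{|y|}$, where
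$$\beta_0=1+4p^2\,\frac{1-w}{w},\qquad\beta_1=1+4(1-p)^2\,\frac{1-w}{w}.$$

In both cases $Z(P+P')\ge Z(P)+Z(P')$, by the reverse Minkowski inequality or by linearity.

**Lemma 5.** *Every admissible pair satisfies $\|f\|_1^2\le Z(P)\,\mathbb E_w\chi_T(f,P)$.*

*Proof.* We use induction on $m$. For $m=0$ there is equality. Otherwise split on the first coordinate into $(f^0,P^0)$ and $(f^1,P^1)$, and let $(f^*,P^*)$ be their sum. For $i\in\{0,1,*\}$ put

$$a_i=\|f^i\|_1,\qquad z_i=Z(P^i),\qquad Q_i=\mathbb E_w\chi_T(f^i,P^i).$$

Then $a_i^2\le z_iQ_i$ by induction, $|a_0-a_1|\le a_*$, and

$$Q:=\mathbb E_w\chi_T(f,P)=w(Q_0+Q_1)+(1-w)Q_* .$$

For any real $c$ we have $a_0+a_1=(1-c)a_0+(1+c)a_1+c(a_0-a_1)$. Cauchy–Schwarz gives

$$\|f\|_1^2\le Q\left[\frac{(1-c)^2z_0+(1+c)^2z_1}{w}+\frac{c^2z_*}{1-w}\right].$$

It remains to choose $c$ so that the bracket is at most $Z(P)$.

In case (S), $z_*=z_0+z_1$. With $c=(1-w)(1-2p)$, the bracket equals $\beta_0z_0+\beta_1z_1=Z(P)$.

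In case (R), scale so that $Z(P)=1$. Then $z_0=u^r$ and $z_1=v^r$ with $u+v=1$, and $z_*\le1$ because $x^{1/r}$ is subadditive. Replace $z_*$ by $1$. The minimum of the bracket over $c$ is

$$\frac{z_0+z_1}{w}-\frac{(z_0-z_1)^2/w^2}{(z_0+z_1)/w+1/(1-w)}.$$

This is at most $1$ exactly when $4(1-w)z_0z_1\le w^2(1-z_0-z_1)$. Since $2/w=2^r$, that condition reads

$$(1-u^r)(1-v^r)\ge(2^r-1)^2(uv)^r .$$

To verify it, write $1-u^r=rv\int_0^1(u+xv)^{r-1}dx$, and likewise for $1-v^r$. By Cauchy–Schwarz and $(u+xv)(v+xu)\ge uv(1+x)^2$, the product is at least

$$(uv)^r\Big(r\int_0^1(1+x)^{r-1}dx\Big)^2=(uv)^r(2^r-1)^2.\qquad∎$$

Lemma 5 bounds a signal by what survives random erasures. Questions of this type are studied in population recovery [13, 14, 15], where the usual target is the probability of one pattern. Here we need the whole $\ell_1$ norm, with a sharp base of the exponential.

**Lemma 6.** *Let $\Gamma$ and $B$ be disjoint, let $P$ be the table of $B$, and put $D_T=\mathrm{LL}(\Gamma\cup T)-\mathrm{LL}(\Gamma)$ for $T\subseteq B$. Every admissible pair satisfies*

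$$D_B^2\le\tfrac12(1+\ln N)^2\,Z(P)\,\mathbb E_wD_T .$$

*Proof.* For each observed pattern $c$ of $\Gamma$, let $P^c$ be the table of $B$ on the rows with $\Gamma=c$. Let $\theta_c$ be the frequency of $X=1$ on those rows, and $\theta_{c,y}$ the frequency on those that also show $y$. Put $f^c(y)=P^c(y)(\theta_{c,y}-\theta_c)$. Pinsker's inequality gives

$$D_T=\sum_c\sum_{y\in\{0,1\}^T}P^c_T(y)\,\mathrm{kl}(\theta_{c,y}\|\theta_c)\ge2\sum_c\chi_T(f^c,P^c).$$

If $x\ge\theta$ and $1/N\le\theta<1$, convexity in $x$ gives

$$\mathrm{kl}(x\|\theta)\le(x-\theta)\frac{\ln(1/\theta)}{1-\theta}\le(1+\ln N)(x-\theta).$$

The case $x\le\theta$ is symmetric, and patterns with $\theta_c\in\{0,1\}$ contribute nothing. Hence $D_B\le(1+\ln N)\sum_c\|f^c\|_1$. Finally, Lemma 5 and Cauchy–Schwarz give

$$\Big(\sum_c\|f^c\|_1\Big)^2\le\Big(\sum_cZ(P^c)\Big)\,\mathbb E_w\sum_c\chi_T(f^c,P^c)\le\tfrac12Z(P)\,\mathbb E_wD_T.\qquad∎$$

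Fix a finite collection of admissible pairs. A set $B$ of $m\ge1$ potential parents is **excluded** if one of the following holds.

- **(a)** Some $Y\in B$ has $N\,\mathrm H(Y|B\setminus\{Y\})\le\lambda2^{m-1}$.
- **(b)** For some pair in the collection and some $e\ge0$, the table $P$ of $B$, after deleting the $e$ rows with the most ones in $B$, satisfies
$$2^m-1-3e>\tfrac32\sqrt{Z(P)\big((1+w)^m+3e\big)\ln N}.\tag{3}$$

Let $\mathcal J$ be the family of sets of at most $\ell$ potential parents that have no excluded subset. Neither test reads the column of $X$.

**Theorem 1.** *Every jump belongs to $\mathcal J$. Consequently, if $\mathrm{BIC}(\Pi\cup J)\le\mathrm{BIC}(\Pi)$ for all $J\in\mathcal J$, then no proper superset of $\Pi$ is a candidate.*

*Proof.* Let $J$ be a jump from $A$. By Lemma 3, $|J|\le\ell$. Suppose that $B\subseteq J$ is excluded.

In case (a), Lemma 2 shows that removing $Y$ from $A\cup J$ does not lower the score. This contradicts the definition of a jump.

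In case (b), put $\Gamma=A\cup(J\setminus B)$ and define $D_T$ as in Lemma 6. Since $\mathrm{BIC}(\Gamma\cup B)>\mathrm{BIC}(\Gamma)$,

$$\kappa:=\frac{D_B}{2^m-1}>\lambda2^{|\Gamma|}\ge\lambda .$$

For $T\subsetneq B$ we have $\mathrm{BIC}(\Gamma\cup T)\le\mathrm{BIC}(A)$, so

$$D_T\le\mathrm{LL}(\Gamma\cup T)-\mathrm{LL}(A)\le\lambda2^{|\Gamma|+|T|}\le\kappa2^{|T|}.$$

Also $D_B\le\kappa2^m$. Therefore $\mathbb E_wD_T\le\kappa(1+w)^m$.

By Lemma 4, deleting $e$ rows changes each $D_T$ by at most $3e\kappa$. The left side of (3) is positive, so Lemma 6 on the remaining rows gives

$$\kappa^2(2^m-1-3e)^2\le\tfrac12(3\lambda)^2Z(P)\,\kappa\big((1+w)^m+3e\big).$$

As $\frac12(3\lambda)^2/\kappa\le\frac94\ln N$, this contradicts (3).

For the last claim, if a superset of $\Pi$ scores better than $\Pi$, then a minimal improving extension of $\Pi$ is a jump. ∎

The idea is that a jump must supply a likelihood gain of order $2^{|J|}$ while each subset $T$ supplies at most order $2^{|T|}$. A table of low entropy cannot lose information so fast under erasures.

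The rule turns greedy search into an exact algorithm.

**Theorem 2.** *The list $L$ can be computed in time $|L|\cdot|\mathcal J|\cdot(nN)^{O(1)}$.*

*Proof.* The family $\mathcal J$ is closed under subsets. It can be generated level by level, as for frequent itemsets [16], with at most $n|\mathcal J|$ tests.

Start with $L'=\{\varnothing\}$. Process each $A\in L'$ once: for every $J\in\mathcal J$ with $|A\cup J|\le\ell$, score the at most $N$ subsets of $A\cup J$, and add the candidates among them to $L'$. Since $L'\subseteq L$, the time bound holds.

Let $S$ be a candidate, and let $A$ be a best-scoring member of the final $L'$ contained in $S$. If $A\ne S$, then $\mathrm{BIC}(S)>\mathrm{BIC}(A)$, so $S\setminus A$ contains a jump $J$ from $A$. By Theorem 1, the algorithm examined $A\cup J$. It found there a candidate inside $S$ that scores better than $A$, a contradiction. ∎

Numerical tests may be rounded towards not excluding a set, which only enlarges $\mathcal J$. We now bound the size of this family, first for arbitrary dependence among the variables.

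**Corollary 1.** *If the pair (R) is used, every $J\in\mathcal J$ satisfies*

$$\big(2-\log_2(1+2^{1-r})\big)\,|J|\le\log_2(9N\ln N)+(r-1)\,\mathrm H_{1/r}(J).$$

*Proof.* For nonempty $J$, inequality (3) fails with $e=0$. Use $Z(P)=N2^{(r-1)\mathrm H_{1/r}(J)}$ and $2^m-1\ge2^{m-1}$. ∎

As $r\to1$, this recovers the leading term of Lemma 3. For $r=2$, suppose that sets of at most $\ell$ variables satisfy $\mathrm H_{1/2}(B)\le\eta|B|$ with $\eta<\log_2(4/3)\approx0.415$. The depth is then at most $(1+o(1))\log_2N/(\log_2(8/3)-\eta)$, a fixed fraction of the classical bound.

The pair (S) gives our main upper bound. From now on put

$$\mu=1-2p,\qquad\sigma=2\sqrt{p(1-p)}.$$

Then $\mu^2+\sigma^2=1$ and $2^{1/\tau(p)}=4/(\mu+\sigma)^2$. Moreover, $\sigma<\mu$ exactly when $p<p_0$, and in that case $1/2<\tau(p)<1$.

**Theorem 3.** *Let $p<p_0$, and use the pair (S) with $w=\sigma/\mu$. On $p$-sparse data, every $J\in\mathcal J$ has*

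$$|J|\le\tau(p)\log_2(169s^2N\ln N).$$

*Hence $L$ can be computed in time $|L|\cdot n^{(\tau(p)+o(1))\log_2N}\cdot N^{O(1)}$.*

*Proof.* Let $B$ have $m\le\ell$ variables, with $m$ above the stated bound. Equivalently,

$$2^m>13s\sqrt{N\ln N}\,(\mu+\sigma)^m.\tag{4}$$

We show that $B$ is excluded. Suppose first that $Y,Y'\in B$ differ in at most $s$ rows. Lemma 4, with $Y$ as child, gives $N\,\mathrm H(Y|Y')\le3s\lambda\le\lambda2^{m-1}$. So (a) holds.

Otherwise $B$ satisfies (1). Let $j^*$ be the least $j$ with $N\Pr[\mathrm{Bin}(m,p)\ge j]\le1$. Delete the $e\le2s$ rows with at least $j^*$ ones in $B$. For every $j$, at most $2sN\Pr[\mathrm{Bin}(m,p)\ge j]$ remaining rows have at least $j$ ones. Since $\beta_1\ge\beta_0>0$, summation by parts gives

$$Z(P)\le2sN\big((1-p)\beta_0+p\beta_1\big)^m=2sN\big(\mu(\mu+\sigma)\big)^m .$$

Also $(1+w)^m+3e\le7s(1+w)^m$, and $1+w=(\mu+\sigma)/\mu$. The right side of (3) is therefore at most $6s\sqrt{N\ln N}(\mu+\sigma)^m$. As $1+3e\le7s$, inequality (4) implies (3). Theorem 2 gives the running time. ∎

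Strong local dependence may violate (1), but it does little harm.

**Corollary 2.** *Let $p<p_0$ and $n\le N^{O(1)}$, and let the rows be independent draws from one distribution. Suppose that there is a graph of maximum degree $\Delta$ on the potential parents such that*

$$\Pr[\text{all variables of }U\text{ equal }1]\le p^{|U|}$$

*for every set $U$ with no two members adjacent. With the pair of Theorem 3, and with probability at least $1-1/N$,*

$$|\mathcal J|\le n^{(\tau(p)+o(1))\log_2N}\,(3\Delta+3)^{\log_2N}.$$

*Proof.* Let $B$ have $m\le\ell$ pairwise nonadjacent variables. For $x\ge1$, expanding $\prod_i(1+(x-1)y_i)$ gives $\mathbb Ex^{|y|}\le(1-p+px)^m$. For $j\ge pm$ it follows that

$$\Pr[|y|\ge j]\le\exp(-m\,\mathrm{kl}(j/m\|p))\le(m+1)\Pr[\mathrm{Bin}(m,p)\ge j].$$

For $j<pm$ the rightmost expression is at least $1$, since $j$ does not exceed the mode. By (2) with $x=O(\log^2N)$ and a union bound, all such $B$ satisfy (1) with the stated probability.

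By the proof of Theorem 3, each $J\in\mathcal J$ then has a maximal nonadjacent subset $U$ of size at most $(\tau(p)+o(1))\log_2N$. The set $J$ lies within $U$ and its neighbours. These are at most $\ell(\Delta+1)$ variables, which have at most $(3\Delta+3)^\ell$ subsets of size at most $\ell$. ∎

For example, take a Bayesian network of bounded degree and depth. Join two variables when they share an ancestor, counting each variable as its own ancestor. Corollary 2 then needs only that the rarer value of each variable has probability at most $p$. This is a condition on the marginal entropies alone.

## 5 Limits of pruning

Define $\rho(p)=1$ for $p\ge p_0$, and otherwise

$$\rho(p)=\max\left\{\tau\big(\min\{p,\tfrac1{500}\}\big),\ \frac1{2+2\log_2(1-2p)}\right\}.$$

We first construct functions that are hard to see from their marginals. Let $R$ have independent Bernoulli($p$) coordinates, and let $\|\cdot\|$ be the $L^2$ norm under its law.

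**Lemma 7.** *Let either $p\le p_0$ and $\rho=1/(2+2\log_2\mu)$, or $p\le1/500$ and $\rho=\tau(p)$. For large $k$, put $\nu=2^{k/\rho}$. There is an explicit $g:\{0,1\}^k\to[-1,1]$ with*

$$\|\mathbb E[g|R_T]\|^2\le2^{|T|}/\nu\quad\text{for all }T,\qquad\nu\,\mathbb E|g|\ge2^k/(k+1).$$

*Proof.* In the first case $2\mu^2\ge1$ and $\nu=(4\mu^2)^k$. Take $g(y)=(2\mu^2)^{-k}(-1)^{|y|}$. Then $\|\mathbb E[g|R_T]\|^2=\mu^{-2|T|}/\nu$ and $\nu\,\mathbb E|g|=2^k$.

In the second case $\sqrt\nu=(2/(\mu+\sigma))^k$. Let $j$ maximize $\binom kj\sigma^j\mu^{k-j}$, and take

$$g(y)=\nu^{-1/2}\sum_{|U|=j}\ \prod_{i\in U}\frac{p-y_i}{\sqrt{p(1-p)}}.$$

The products are orthonormal, and conditioning on $R_T$ keeps exactly those with $U\subseteq T$. This proves the first inequality. The second follows from

$$\mathbb E|g|\ge\mathbb E\big[g\cdot(-1)^{|R|}\big]=\nu^{-1/2}\binom kj\sigma^j\mu^{k-j}\ge\frac{(\mu+\sigma)^k}{(k+1)\sqrt\nu}.$$

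Finally, $j/k\to\sigma/(\mu+\sigma)\le2\sqrt p<0.09$. For large $k$ we thus have $\binom kj\le2^{0.44k}$, $p^{-j/2}\le2^{0.41k}$ and $(\mu+\sigma)^k\le2^{0.13k}$. Hence $|g|\le\nu^{-1/2}\binom kjp^{-j/2}\le1$. ∎

The next lemma hides a Max-SAT instance behind such a function. Koivisto [6] encoded covering problems in parent sets, and the splitting of a formula into blocks follows Pătraşcu and Williams [17].

**Lemma 8.** *Fix $p$ and $0<\varepsilon<1/2$. Consider a CNF formula with $M$ variables and $C\le2^{M^{1/3}}$ clauses, and an integer $0\le u_0<C$. Put $m=\lceil\sqrt M\rceil$. In randomized time $2^{O(m)}$ one can build data which, with probability $1-o(1)$, have these properties.*

1. *They are $p$-sparse, $\log_2n=(1+o(1))m$, and $(\rho(p)-\varepsilon)\log_2N\le(1-\varepsilon/2)m$.*
2. *Every candidate has either $O(m^{2/3})$ variables or at least $m-O(1)$.*
3. *A candidate of the second kind exists if and only if some assignment violates at most $u_0$ clauses.*

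*Proof.* The classes are nested and $\rho(\cdot)$ is continuous. It therefore suffices to treat a pair $(p,\rho)$ as in Lemma 7, with $p$ algebraic. Note that $1/2\le\rho\le1$. We take $M$ large throughout. Put

$$\delta=\varepsilon/8,\qquad K=2m^2(C+1),\qquad E=K(C+1),\qquad h=\lceil\log_2E\rceil=O(m^{2/3}).$$

Fix an integer $b\ge2$ with $(1+\sqrt2\pi/b)^2\le2^{\delta/2}$. Choose a set $F\subset[m]$ of $h+b$ *flags*. Take $g$ and $\nu$ from Lemma 7 on the other $m-o(m)$ coordinates, and put $N_1=\lfloor2^{3\delta m}\nu\rfloor$.

**Step 1: a distribution.** Averaging over residues $a$ modulo $b$, choose one for which

$$g_1(y)=g(y)\sin\frac{\pi(|y|-a)}b$$

satisfies $\mathbb E|g_1|\ge\frac12\mathbb E|g|$. Let $\zeta=\exp(\mathrm i\pi/b)$. Expand $\zeta^{|y|}=\zeta^{|y_T|}\prod_{i\notin T}(1+(\zeta-1)y_i)$ and use $|\zeta-1|\le\pi/b$. This gives

$$\|\mathbb E[g_1|R_T]\|\le\sum_{U\cap T=\varnothing}(\pi/b)^{|U|}\,\|\mathbb E[g|R_{T\cup U}]\|\le\big(2^{\delta m/2+|T|}/\nu\big)^{1/2}.$$

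On $\{0,1\}^m$ define $G(y)=2^{-2\delta m}\,\mathbf 1[y_F=0]\,g_1(y_{[m]\setminus F})$. Then

$$N_1\|\mathbb E[G|R_T]\|^2\le2^{|T|-\delta m/2},\qquad N_1\mathbb E|G|\ge2^{(1+\delta)m-o(m)}.\tag{5}$$

Call $y$ *neutral* if $|y|\equiv a\pmod b$ and $|y_F|\le h$. The function $G$ vanishes on neutral patterns. Put $\omega=1$ on them and $\omega=|G|$ elsewhere.

Draw a pattern $y$ with probability proportional to $\omega(y)\Pr[R=y]$. Code $X$ as $\pm1$. Let it be uniform if $y$ is neutral, and equal to the sign of $G(y)$ otherwise. Every pattern that can be drawn has at most $h$ ones in $F$.

Put $\gamma=p^{2h+2b}=2^{-O(m^{2/3})}$. If $|T|\le m-b$ and $y_T$ has no ones in $F$, then

$$\mathbb E[\omega|R_T=y_T]\ge\gamma .$$

Indeed, we obtain a neutral pattern by using $b$ missing coordinates to correct the residue and setting the other missing flags to zero. In particular $\mathbb E\omega\ge\gamma$. Correcting the residue outside $T\cup F$ shows likewise that, for $|T|\le h$, every pattern on $T$ is drawn with probability at least $\gamma$.

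The conditional mean of $X$ given the pattern on $T$ is $\theta_T=\mathbb E[G|R_T]/\mathbb E[\omega|R_T]$. It is zero when the pattern has a one in $F$. For $|T|\le m-b$, the mean of $\theta_T^2$ under our distribution is therefore at most

$$\gamma^{-2}\|\mathbb E[G|R_T]\|^2\le2^{|T|}/N_1.\tag{6}$$

**Step 2: a sample.** Draw $N_1$ independent rows. Among the first $t$, let $n_c$ count those with pattern $c$ on $T$, and let $S_c$ be their sum of $X$. With probability $1-o(1)$, the following hold for all $t\le N_1$.

- **(E1)** For $|T|\le m-b$: $\sum_cS_c^2/n_c\le8\cdot2^{|T|}+40m$.
- **(E2)** For all $T$ and $j$, at most $2t\gamma^{-1}\Pr[\mathrm{Bin}(|T|,p)\ge j]+4m$ of the first $t$ rows have at least $j$ ones in $T$.
- **(E3)** At least $2^{(1+\delta/2)m}$ of the $N_1$ rows are not neutral.
- **(E4)** For $|T|\le h$, every pattern on $T$ occurs at least $E^2$ times in the first $N_0=\lceil2^{m/2}\rceil$ rows.

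To prove (E1), fix $t$ and $T$. By (2) and (6), $\sum_cn_c\theta_T(c)^2\le2\cdot2^{|T|}+4m$, except with probability $\exp(-4m)$.

Given the patterns on $T$, the variables $V_c=(S_c-n_c\theta_T(c))/\sqrt{n_c}$ are independent. Hoeffding's lemma gives $\mathbb E\exp(xV_c)\le\exp(x^2/2)$, and hence $\mathbb E\exp(V_c^2/4)\le\sqrt2$. So $\sum_cV_c^2\le2\cdot2^{|T|}+16m$, except with probability $\exp(-4m)$. Now use $S_c^2/n_c\le2n_c\theta_T(c)^2+2V_c^2$.

Each instance of (E2) follows from (2) with the same failure probability. There are $O(m2^{3.2m})$ instances in all, so a union bound applies. Events (E3) and (E4) follow from Chernoff's lower-tail bound, since the expected counts are at least $2^{(1+\delta)m-o(m)}$ and $\gamma N_0$.

Since $\mathrm{kl}(x\|\frac12)\le(2x-1)^2$, any $t$ rows satisfy

$$t\ln2+\mathrm{LL}(T)\le\sum_cS_c^2/n_c.\tag{7}$$

**Step 3: the number of rows.** We shall append $E$ extra rows: $K$ *anchor* rows with $X=-1$, and $K$ rows with $X=+1$ for each clause. Let $W_t(T)$ be $-\mathrm{LL}(T)$ on the first $t$ sampled rows. Let $U_t$ be $-\mathrm{LL}(\varnothing)$ on those rows together with the extra ones. Put

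$$\Phi_t(T)=U_t-W_t(T)-\tfrac12\ln(t+E)\,(2^{|T|}-1).$$

Let $\Psi(u)=(u+1)\ln(u+1)-u\ln u$. A cell with $K$ rows of one sign and $uK$ of the other contributes $K\Psi(u)$ to $-\mathrm{LL}$. The function $\Psi$ is increasing, and $\Psi(u+1)-\Psi(u)\ge1/(u+2)$. Hence

$$K\Psi(u_0+1)-K\Psi(u_0)\ge2m^2.\tag{8}$$

Put $\Theta=m^2+K\Psi(u_0)=2^{o(m)}$, and call $T$ *large* if $|T|>m-b$. At $t=N_0$, every large $T$ has $\Phi_t(T)<0$, because the penalty exceeds the number of rows.

At $t=N_1$, (E1), (7) and Lemma 4 give $U_t\ge N_1\ln2-O(m)$. Non-neutral patterns determine $X$, so by (E3),

$$\Phi_{N_1}([m])\ge2^{(1+\delta/2)m}\ln2-O(m2^m)>\Theta .$$

Take the first $t>N_0$ at which some large set $T^*$ has $\Phi_t(T^*)>\Theta$. By Lemma 4, one row raises $\Phi_t(T)$ by $O(m)$. Therefore

$$\Phi_t(T)\le\Theta+m^2\quad\text{for every large }T.\tag{9}$$

Keep these $t$ rows and the extra ones, so that $N=t+E$.

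**Step 4: the variables.** Split the variables of the formula evenly into blocks indexed by $T^*\setminus F$. Give each flag in $T^*$ an empty block. For each $i\in T^*$ and each assignment $\alpha$ to block $i$, create a column $Y_{i,\alpha}$ as follows.

- On sampled rows it equals $y_i$.
- On anchor rows it equals $1$.
- On the rows of a clause it equals $0$ if $\alpha$ satisfies that clause, and $1$ otherwise.

Two columns with the same index differ in at most $E$ rows. Since $N\ge2^{m/2}$, the slack $s$ exceeds both $E+4m$ and $2/\gamma$. By (E2), the data are $p$-sparse. Also $\log_2n=(1+o(1))m$ and $\log_2N\le(1/\rho+4\delta)m$. This proves property 1. All tables have size $2^{O(m)}$, and $O(m)$ bits of precision suffice for the sampling and for the margin in (9).

**Step 5: the scores.** For a set $\Pi$ of columns, let $T$ be its set of indices, and put $\mathrm{adv}(\Pi)=\mathrm{BIC}(\Pi)-\mathrm{BIC}(\varnothing)$. Deleting the extra rows and using Lemma 4 gives

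$$\mathrm{adv}(\Pi)\le\Phi_t(T)-\lambda\big(2^{|\Pi|}-2^{|T|}\big).\tag{10}$$

Note that $\lambda\to\infty$. We need four cases.

*(i) $T$ is not large and $|\Pi|>h$.* Here $2^{|\Pi|}>E$. By (10), (7) and (E1),

$$\mathrm{adv}(\Pi)\le E+8\cdot2^{|\Pi|}+40m-\lambda(2^{|\Pi|}-1)<0.$$

*(ii) $T$ is large and $|\Pi|>|T|$.* By (9) and (10), $\mathrm{adv}(\Pi)\le\Theta+m^2-\lambda2^{|T|}<0$.

*(iii) $T$ is large and $|\Pi|=|T|$.* Then $\Pi$ is a partial assignment. Let $u$ count the clauses it does not satisfy. Since $T$ contains more than $h$ flags, no extra row shares a cell with a sampled row. The all-ones cell holds the $K$ anchors and $uK$ clause rows. Every other cell of extra rows has $X=+1$ throughout. Thus

$$\mathrm{adv}(\Pi)=\Phi_t(T)-K\Psi(u).$$

*(iv) $|\Pi|=|T|\le h$.* The extra rows change the sums $S_c$ by amounts whose squares total at most $E^2$. By (7) on the full data, (E1) and (E4),

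$$\mathrm{adv}(\Pi)\le16\cdot2^{|T|}+80m+2-\lambda(2^{|T|}-1)\le m^2 .$$

Case (i) proves property 2.

Suppose that every assignment violates more than $u_0$ clauses. Then $u>u_0$ in case (iii), and (8) and (9) give $\mathrm{adv}(\Pi)\le0$. So all candidates have at most $h$ variables.

Suppose instead that some assignment violates at most $u_0$ clauses. Its columns form a set with $T=T^*$ and $\mathrm{adv}>m^2$. This set contains a candidate with $\mathrm{adv}>m^2$. By (i) and (iv), that candidate has more than $m-b$ variables. This proves property 3. ∎

**Theorem 4.** *Fix $0<p\le1/2$ and $0<\varepsilon<1/2$.*

1. *There are $p$-sparse data sets, with $N$ arbitrarily large, that have a jump of at least $(\rho(p)-\varepsilon)\log_2N$ variables. A shorter look-ahead is unsafe.*
2. *Suppose that some algorithm, possibly randomized, computes $L$ on all $p$-sparse data in time*
$$(nN|L|)^{O(1)}\,n^{(\rho(p)-\varepsilon)\log_2N}.$$
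*Then Max-SAT with $M$ variables and up to $2^{M^{1/3}}$ clauses of any width can be solved in randomized time $O(2^{(1-\varepsilon/3)M})$.*

*Proof.* For part 1, apply Lemma 8 to a satisfiable formula. Let $S$ be an inclusion-minimal candidate of the second kind. Let $A$ be a smallest best-scoring proper subset of $S$. Then $A$ is a candidate of the first kind, and $S\setminus A$ is a jump of $m-o(m)$ variables. A shorter look-ahead from $A$, among the variables of $S$, would discard $S$.

For part 2, build the data of Lemma 8. If the answer for $u_0$ is negative, then $|L|\le n^{O(m^{2/3})}=2^{o(M)}$. The algorithm then stops within $2^{(1-\varepsilon/2+o(1))M}$ steps. Run it for that long, and answer positively if it has not stopped or has listed a candidate of the second kind. Repetition and binary search over $u_0$ give the optimum. ∎

Part 2 does not rest on the Strong Exponential Time Hypothesis, which falls with the recently announced refutation of the Exponential Time Hypothesis [18]. Our formulas have unbounded width and may have superpolynomially many clauses. We know of no algorithm for them with running time $2^{(1-\Omega(1))M}$, even for $u_0=0$.

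Table 1 compares the bounds.

| $p$ | Entropy (bits) | Lemma 3 | Theorem 3: $\tau(p)$ | Theorem 4: $\rho(p)$ |
|---|---|---|---|---|
| $\to0$ | $\to0$ | 1 | 0.500 | 0.500 |
| 0.001 | 0.011 | 1 | 0.547 | 0.547 |
| 0.002 | 0.021 | 1 | 0.567 | 0.567 |
| 0.01 | 0.081 | 1 | 0.656 | 0.567 |
| 0.05 | 0.286 | 1 | 0.859 | 0.590 |
| 0.1 | 0.469 | 1 | 0.972 | 0.737 |
| $p_0$ | 0.601 | 1 | 1 | 1 |

*Table 1: Coefficient of $\log_2N$ in the upper and lower bounds on the look-ahead depth for $p$-sparse data.*

## 6 Conclusions

Entropy limits how many parents can be needed jointly before any improvement in BIC shows. This gives a safe pruning rule and an exact algorithm that, on data of low entropy, lowers the leading term of the exponent per listed set. For sparse data, a look-ahead shorter by a constant factor is safe exactly when $p<\sin^2(\pi/8)$.

The gains are asymptotic. For small samples the constants in (3) can outweigh them, and we report no experiments. Our bounds do not meet for $1/500<p<p_0$, and we have treated only binary variables. The lower bounds concern the list of candidates, so they leave open pruning that uses the acyclicity of the whole network.
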